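\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{alemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\B}{\mathcal{B}}

\title{A Short Proof of Asymptotic Normality for Sieve Gradient Descent\\
in High Dimensional Monotone Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khan, Lan, Tamer and Yao estimate a binary choice model with an unknown error
distribution and a growing number of regressors by alternating a sieve
regression with a gradient step. Their main theorem says that the iterates are
asymptotically linear and normal, whatever the starting value. This paper gives
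a short, self-contained proof under their assumptions and with their iteration
counts. A single least squares identity expands the update over the whole
parameter space. A single contraction, centered at the linear approximation
itself, then gives the limit distribution. No preliminary consistency result is
needed for this, and no sample Jacobian is analyzed. The argument also yields a
sharper rate and weaker growth conditions.
\end{abstract}

\noindent\textbf{Key Words:} Binary choice, Sieve estimation, Gradient descent,
Increasing dimension.

\section{Introduction}

The best known monotone index model is the binary choice model
\begin{equation}\label{model}
y=I\left(X_0+\X\T\beta^\star-u>0\right).
\end{equation}
Here $\X$ collects $p$ regressors, the coefficient on $X_0$ is normalized to
one, and the shock $u$ is independent of $(X_0,\X)$ with an unknown distribution
function $G$. The classical estimators of $\beta^\star$, due to \citet{han},
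\citet{ichimura} and \citet{ks}, solve nonconvex problems. So do the rank
estimators that \citet{fan} study when $p$ grows with the sample size.

\citet{klty}, henceforth KLTY, replace this optimization by the \emph{sieve-based
batch gradient descent} (SBGD) algorithm. Their Theorem 8 gives its limit
distribution. It is their only distributional result that allows both an unknown
$G$ and an increasing $p$, and it is the subject of this
paper.\footnote{Statement numbers refer to the arXiv version of February 2023. We
also reprove the accompanying rate result, their Theorem 7. We do not revisit
their results on known $G$, on variance estimation, or on the kernel estimator,
whose limit distribution they derive for fixed $p$.} Their proof rests on nine
lemmas (4--6, A.1 and A.9--A.13). It approximates in turn the inverse sample Gram
matrix, the sample projection of the regressors and the sample Jacobian. It
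derives a preliminary rate, expands the update a second time along the localized
iterates, and then solves the linearized recursion. \citet{kty} treat a related
algorithm on the sphere, in fixed dimension. Their analysis also has stages: the
iterates enter a neighborhood of the truth, they contract there, and the fixed
point is expanded.

Our proof has two steps. First, we show that the update direction is a sample
average up to a product of two small factors and the sieve bias
(Lemma~\ref{lem:expansion}). This holds at every parameter value, close to the
truth or not. Second, we measure the iterates from their intended linear
approximation instead of from $\beta^\star$ (Lemma~\ref{lem:contraction}). The
error of linearization is then linear in the current error, with a vanishing
coefficient, so the contraction absorbs it from the first round on. This
centering removes the localization stage, and it is the main point of the paper.

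The other ingredients are borrowed. The first step is the partialling out of
\citet{fw}, used as in \citet{robinson}, \citet{dn} and \citet{dml}. For monotone
index models the same orthogonality appears in \citet{bgh}. For sieve gradient
updates it appears, with sample residuals, as Lemma 1 of \citet{kty}, who point
to an analogous result of Chen, Tamer and Yao. Combining a population contraction
with a uniform bound on sampling error goes back at least to \citet{ds}; see also
\citet{bwy}. KLTY use that scheme, as well as Hoeffding's inequality on a grid.
Linear expansions of the iterates of other algorithms are given by \citet{as} and
\citet{lg}.

\medskip
\noindent\textbf{Notation:} $\E_n$ is the average over the $n$ observations, whose
index we suppress. $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius
norm of a matrix, and $\|f\|_\infty$ is the supremum of $|f|$ over its domain. For
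symmetric matrices, $\underline\lambda(A)$ is the smallest eigenvalue and
$A\succeq B$ means that $A-B$ is positive semi-definite. We write
\[
\Delta\beta=\beta-\beta^\star,\qquad z_\beta=X_0+\X\T\beta,\qquad
z^\star=z_{\beta^\star},\qquad \varepsilon=y-G(z^\star),
\]
so that $\E[\varepsilon\mid X_0,\X]=0$. The dimension $p\ge1$ and the sieve order
$q\ge1$ may depend on $n$. The constant $C$ may change from line to line, and
depends only on $G$ and on the constants $B_0$, $\underline\lambda_\Gamma$ and
$\underline\lambda_\Psi$ introduced below. Inequalities between rates are meant
for all large $n$.

\section{The BGD Iteration}

The idea is easiest to see when $G$ is known. Batch gradient descent (BGD) with
learning rate $\delta$ then sets
$\beta_{k+1}=\beta_k+\delta\,\E_n[\X(y-G(z_{\beta_k}))]$. The error
$x_k=\Delta\beta_k$ obeys
\begin{equation}\label{recursion}
x_{k+1}=x_k+\delta\,(w_k-A_kx_k),\qquad k\ge1,
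\end{equation}
with $w_k=\E_n[\X\varepsilon]$ and
$A_k=\int_0^1\E_n[G'(z^\star+t\X\T x_k)\X\X\T]\,dt$. One usually shows that $x_k$
becomes small and then replaces $A_k$ by a constant matrix, at a cost quadratic
in $x_k$. The following deterministic lemma keeps $A_k$ and moves the origin
instead.

\begin{lemma}\label{lem:contraction}
Let \eqref{recursion} hold, and let $\lambda,\delta>0$ satisfy
$A_k+A_k\T\succeq\lambda I_p$ and $3\delta\|A_k\|^2\le\lambda$ for all $k$.
Suppose that, for a vector $h$ and numbers $a\ge0$ and $0\le b\le\lambda/12$,
\[
\|w_k-A_kh\|\le a+b\|x_k\|\quad\text{for all }k.
\]
Then $\theta=1-\lambda\delta/4$ lies in $(0,1)$, and for all $k\ge1$,
\[
\|x_k-h\|\le\theta^{k-1}\|x_1-h\|+4\left(a+b\|h\|\right)/\lambda .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Taking $h=0$ gives a convergence rate. Taking $h$ to be the average of the
influence function gives asymptotic linearity. Neither application relies on the
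other.

\section{Semiparametric BGD Estimation}

\subsection{The SBGD Estimator}

Now let $G$ be unknown. Take basis functions
$\boldsymbol r_q=(r_0,\dots,r_q)\T$ and write
$r_\beta=\boldsymbol r_q(z_\beta)$, $\Gamma_q(\beta)=\E[r_\beta r_\beta\T]$ and
$\Gamma_{q,n}(\beta)=\E_n[r_\beta r_\beta\T]$. The population and sample
coefficients from regressing a variable $f$ on $r_\beta$ are
\[
c_\beta(f)=\Gamma_q^{-1}(\beta)\,\E[r_\beta f],\qquad
\widehat c_\beta(f)=\Gamma_{q,n}^{-1}(\beta)\,\E_n[r_\beta f].
\]
From an initial value $\beta_1$, which may depend on the data, the SBGD algorithm
iterates
\begin{equation}\label{update}
\beta_{k+1}=\beta_k+\delta S_n(\beta_k),\qquad
S_n(\beta)=\E_n\left[\X\left(y-r_\beta\T\widehat c_\beta(y)\right)\right].
\end{equation}

Let $U_\beta$ be the population residual of $\X$, with coordinates
$U_{\beta,j}=X_j-r_\beta\T c_\beta(X_j)$ for $1\le j\le p$. KLTY write it as
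$\X-\mathfrak X_q(z_\beta,\beta)$. Define
\[
\Psi_q(t,\beta)=\E\left[G'(z^\star+t\X\T\Delta\beta)\,U_\beta\X\T\right],\qquad
\Psi(\beta)=\int_0^1\Psi_q(t,\beta)\,dt,\qquad \Psi_q^\star=\Psi(\beta^\star).
\]
We work under the following conditions.

\begin{assumption}\label{as:data}
(i) The observations are i.i.d.\ from model \eqref{model}, and
$(X_0,\X)\in[-1,1]^{p+1}$. (ii) The parameter space
$\B\subseteq[-B_0,B_0]^p$ contains $\beta^\star$ and all the iterates. (iii) $G$
has $\upsilon_G\ge1$ bounded derivatives.
\end{assumption}

\begin{assumption}\label{as:sieve}
(i) $\|r_j\|_\infty\le D_{q,0}$ and $\|r_j'\|_\infty\le D_{q,1}$ for
$0\le j\le q$. (ii) $\Gamma_q(\beta)\succeq\underline\lambda_\Gamma I_{q+1}$ for
all $\beta\in\B$, where $\underline\lambda_\Gamma>0$. (iii) For some vector
$\pi_q^\star$, the function $R_q=G-\boldsymbol r_q\T\pi_q^\star$ satisfies
$\|R_q\|_\infty\le\mathcal E_{q,0}$.
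\end{assumption}

\begin{assumption}\label{as:psi}
(i) $\Psi_q(t,\beta)+\Psi_q\T(t,\beta)\succeq\underline\lambda_\Psi I_p$ for all
$t\in[0,1]$ and $\beta\in\B$, where $\underline\lambda_\Psi>0$. (ii)
$0<\delta\le\underline\lambda_\Psi/(3\|G'\|_\infty^2p^2)$.
\end{assumption}

\begin{remark}
All of this is implied by the conditions of KLTY: their Assumptions 1,
2(i)--(iii), 6 and 7, the convention in their Remark 2 that the iterates stay in
the parameter space, and the learning rate of their Theorem 7. That rate is below
$\underline\lambda_\Psi/(2\|G'\|_\infty^2p^2\{1+\underline\lambda_\Gamma^{-1}qD_{q,0}^2\}^2)$.
The term in braces is at least 2, because a diagonal entry of $\Gamma_q(\beta)$
shows that $D_{q,0}^2\ge\underline\lambda_\Gamma$.
\end{remark}

\subsection{Asymptotic Properties}

Put $N=pqD_{q,0}D_{q,1}n$ and $\ell_n=\sqrt{p(\log N)/n}$. The rates in KLTY
are\footnote{Their $\chi_{5,n}$ is the one displayed here plus two nonnegative
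terms. Dropping those terms only strengthens Theorem~\ref{thm:main}.}
\begin{gather*}
\chi_{1,n}=qD_{q,0}^2\,\ell_n,\qquad
\chi_{2,n}=\sqrt p\,qD_{q,0}^2\left(\chi_{1,n}+\mathcal E_{q,0}\right),\\
\chi_{5,n}=\sqrt p\,qD_{q,0}^2
\left\{\left(p+qD_{q,0}D_{q,1}\right)\chi_{2,n}^2+\mathcal E_{q,0}\right\}.
\end{gather*}
Our bounds involve a Lipschitz constant and a remainder,
\[
K=\sqrt p\,qD_{q,0}\left(D_{q,0}+D_{q,1}\right),\qquad
\omega_n=pK\ell_n^2+\sqrt p\left(\chi_{1,n}^2+\mathcal E_{q,0}\right).
\]
Since $D_{q,0}^2\ge\underline\lambda_\Gamma$, the definitions give in turn
\begin{equation}\label{compare}
\begin{gathered}
\ell_n\le C\chi_{1,n},\qquad \sqrt p\le CK,\qquad
\sqrt p\left(\chi_{1,n}+\mathcal E_{q,0}\right)\le C\chi_{2,n},\\
\omega_n\le C\left(K\chi_{2,n}^2+\sqrt p\,\mathcal E_{q,0}\right)\le C\chi_{5,n}.
\end{gathered}
\end{equation}

The next lemma puts the SBGD update in the form \eqref{recursion}. Let
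$\xi_n=\E_n[U_{\beta^\star}\varepsilon]$.

\begin{lemma}\label{lem:expansion}
Let Assumptions~\ref{as:data} and~\ref{as:sieve} hold, and let
$\chi_{1,n}\to0$. There are events $\Omega_n$ with $P(\Omega_n)\to1$ on which
$\|\xi_n\|\le\ell_n$ and, for every $\beta\in\B$, the matrix
$\Gamma_{q,n}(\beta)$ is invertible and
\[
S_n(\beta)=\xi_n-\Psi(\beta)\Delta\beta+\mathfrak R_n(\beta),
\]
where
\begin{equation}\label{remainder}
\|\mathfrak R_n(\beta)\|\le C\sqrt p\left(\mathcal E_{q,0}
+\min\left\{\chi_{1,n},\ \chi_{1,n}^2+K\ell_n\|\Delta\beta\|\right\}\right).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

From now on $\theta=1-\underline\lambda_\Psi\delta/4$ and
$h_n=\Psi_q^{\star-1}\xi_n$. The iteration counts of KLTY are
\[
k_{1,n}=\frac{\log\|\Delta\beta_1\|-\log\chi_{2,n}}{-\log\theta},\qquad
k_{2,n}=\frac{\log\sqrt n-\log\chi_{2,n}}{-\log\theta},
\]
where $k_{1,n}$ is read as zero if $\|\Delta\beta_1\|\le\chi_{2,n}$. The two
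choices of $h$ in Lemma~\ref{lem:contraction} give the next two theorems. The
first contains Theorem 7 of KLTY.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:data}--\ref{as:psi} hold, and let $\chi_{1,n}\to0$. On
$\Omega_n$, for all $k\ge1$,
\[
\|\Delta\beta_k\|\le\theta^{k-1}\|\Delta\beta_1\|
+C\sqrt p\left(\chi_{1,n}+\mathcal E_{q,0}\right).
\]
In particular, $\sup_{k\ge k_{1,n}+1}\|\Delta\beta_k\|=O_p(\chi_{2,n})$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\begin{theorem}\label{thm:linear}
Let the conditions of Theorem~\ref{thm:rate} hold with $\upsilon_G\ge2$, and let
$pK\ell_n\to0$. On $\Omega_n$, for all $k\ge1$,
\[
\|\Delta\beta_k-h_n\|\le\theta^{k-1}\|\Delta\beta_1-h_n\|+C\omega_n .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

Theorem 8 of KLTY now follows by comparing rates.

\begin{theorem}\label{thm:main}
Let the conditions of Theorem~\ref{thm:rate} hold with $\upsilon_G\ge2$.

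(i) The iterates satisfy
\[
\Delta\beta_{k+1}=\left(I_p-\delta\Psi_q^\star\right)\Delta\beta_k+\delta\xi_n
+\widetilde{\mathfrak R}_{n,k},\qquad
\sup_{k\ge k_{1,n}+1}\|\widetilde{\mathfrak R}_{n,k}\|=O_p(\chi_{5,n}).
\]

(ii) Suppose also that $\sqrt n\,\chi_{5,n}\to0$. Then\footnote{The statement in
KLTY keeps the remainder $o_p(n^{-1/2})$ after multiplying through by $\sqrt n$.
This is a misprint: the last display of their proof has the scaling of
\eqref{bahadur}.}
\begin{equation}\label{bahadur}
\sup_{k\ge k_{1,n}+k_{2,n}+1}
\left\|\Delta\beta_k-\Psi_q^{\star-1}\E_n[U_{\beta^\star}\varepsilon]\right\|
=o_p(n^{-1/2}).
\end{equation}
Let $\widehat\beta=\beta_k$ for any $k$ in this range. Let $\rho=\rho_n\in\mathbb R^p$
have bounded norm, and suppose that
\[
\rho\T\Psi_q^{\star-1}\,
\E\left[G(z^\star)\left(1-G(z^\star)\right)U_{\beta^\star}U_{\beta^\star}\T\right]
\left(\Psi_q^{\star-1}\right)\T\rho\ \to\ \sigma_S^2(\rho)<\infty .
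\]
Then $\sqrt n\,\rho\T(\widehat\beta-\beta^\star)\to_d\mathcal N(0,\sigma_S^2(\rho))$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\begin{remark}
These results give somewhat more than the originals. The bound in
Theorem~\ref{thm:rate} improves on $\chi_{2,n}$ by the factor $qD_{q,0}^2$, and
the learning rate need not shrink with $q$. Normality of the linear term, which
KLTY assume, is proved. Finally, since $pK\ell_n\le\sqrt n\,\omega_n$,
Theorem~\ref{thm:linear} gives asymptotic linearity as soon as
$\sqrt n\,\omega_n\to0$ and $\sqrt{np}\,\theta^{k}\to0$. For instance, let
$D_{q,0}$ be bounded and $D_{q,1}$ be of order $q$, and ignore logarithms and
sieve bias. Then $\sqrt n\,\omega_n\to0$ reads $p^5q^4=o(n)$, whereas
$\sqrt n\,\chi_{5,n}\to0$ reads $p^7q^{10}+p^5q^{14}=o(n)$.
\end{remark}

\section{Conclusions}

The limit distribution of the SBGD estimator in increasing dimension follows from
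one global expansion of the update and one contraction inequality. The sample Gram
matrix enters only through a lower bound on its eigenvalues. Once the recursion is
centered at the linear approximation, consistency no longer has to be established
first.

\appendix
\section{Lemmas and Proofs}\label{appA}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
For every unit vector $e$,
\[
0\le\|(I_p-\delta A_k)e\|^2\le1-\lambda\delta+\delta^2\|A_k\|^2
\le1-2\lambda\delta/3\le(1-\lambda\delta/3)^2 .
\]
In particular $\lambda\delta\le3/2$, so $\theta\in(0,1)$. By \eqref{recursion},
\[
x_{k+1}-h=(I_p-\delta A_k)(x_k-h)+\delta(w_k-A_kh).
\]
Using $\|x_k\|\le\|x_k-h\|+\|h\|$ and $1-\lambda\delta/3+\delta b\le\theta$, we get
\[
\|x_{k+1}-h\|\le\theta\|x_k-h\|+\delta(a+b\|h\|).
\]
Iterate, and note that $\delta/(1-\theta)=4/\lambda$.
\end{proof}

For the rest of this appendix, Assumptions~\ref{as:data} and~\ref{as:sieve} hold
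and $\chi_{1,n}\to0$. Write $\zeta=\sqrt q\,D_{q,0}$, so that
\[
\zeta\ge1/C,\qquad \|r_\beta\|\le\sqrt2\,\zeta,\qquad
\chi_{1,n}=\zeta^2\ell_n,\qquad \sqrt p\,\zeta^2\le K .
\]
Each of $n$, $p$, $q$, $D_{q,0}$ and $D_{q,1}$ is at most $CN$.\footnote{Apply
Assumption~\ref{as:sieve}(ii) to a unit vector orthogonal to $\boldsymbol r_q(0)$.
This gives $\underline\lambda_\Gamma\le(q+1)D_{q,1}^2(1+pB_0)^2$. Hence the three
factors of $N=n\cdot\zeta\cdot(p\sqrt q\,D_{q,1})$ are bounded away from zero, and
each is at most $CN$. Then $\chi_{1,n}\to0$ forces $p,q\le n$.} A family
$(f_\beta)_{\beta\in\B}$ of functions of one observation is called $L$-Lipschitz
if $\|f_\beta-f_\gamma\|_\infty\le L\|\beta-\gamma\|$ for all $\beta,\gamma\in\B$.

The maps $c_\beta$ and $\widehat c_\beta$ are linear and send $r_\beta\T\pi$ to
$\pi$. Fitted values and residuals are orthogonal, so
\begin{equation}\label{pythagoras}
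\underline\lambda(\Gamma_q(\beta))\,\|c_\beta(f)\|^2
+\E\left(f-r_\beta\T c_\beta(f)\right)^2\le\E f^2 .
\end{equation}
The same holds with $\Gamma_{q,n}$, $\widehat c_\beta$ and $\E_n$.

\begin{alemma}\label{lem:residual}
For each $j$, we have $\E U_{\beta,j}^2\le1$, and $U_{\beta,j}$ is bounded by
$C\zeta$ and $CK$-Lipschitz. The last two properties also hold for
$U_{\beta,j}g_\beta$ whenever $g_\beta$ is bounded by $C$ and
$C\sqrt p$-Lipschitz.
\end{alemma}

\begin{proof}
By \eqref{pythagoras}, $\E U_{\beta,j}^2\le1$ and $\|c_\beta(X_j)\|\le C$. Hence
$|U_{\beta,j}|\le C\zeta$. Fix $\beta,\gamma\in\B$, and put $\pi=c_\gamma(X_j)$ and
$d=r_\gamma-r_\beta$. Then
$\|d\|\le\bar d:=\sqrt{2pq}\,D_{q,1}\|\beta-\gamma\|$. Apply $c_\beta$ to
$X_j=r_\beta\T\pi+d\T\pi+U_{\gamma,j}$ and use $\E[r_\gamma U_{\gamma,j}]=0$:
\[
c_\beta(X_j)-\pi=c_\beta(d\T\pi)-\Gamma_q^{-1}(\beta)\,\E[d\,U_{\gamma,j}].
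\]
Both terms on the right have norm at most $C\bar d$, the first by
\eqref{pythagoras} and the second because $\E|U_{\gamma,j}|\le1$. Therefore
\[
|U_{\beta,j}-U_{\gamma,j}|=\left|d\T\pi-r_\beta\T\left(c_\beta(X_j)-\pi\right)\right|
\le C\zeta\bar d\le CK\|\beta-\gamma\| .
\]
The claim about products follows from $\sqrt p\,\zeta\le CK$.
\end{proof}

\begin{alemma}\label{lem:grid}
Fix $m\ge1$, and consider at most $N^m$ families $(f_\beta)$ of bounded functions,
each $N^m$-Lipschitz. With probability tending to one, for all these families and
all $\beta\in\B$,
\[
|(\E_n-\E)f_\beta|\le C\ell_n\left(\|f_\beta\|_\infty+\ell_n\right),
\]
where $C$ may also depend on $m$.
\end{alemma}

\begin{proof}
Cut $[-B_0,B_0]^p$ into at most $N^{Cp}$ cubes of diameter at most $1/(nN^m)$.
Pick one point of $\B$ in each cube that meets $\B$. The inequality of
\citet{hoeffding} states that
$P(|(\E_n-\E)f|>s\|f\|_\infty)\le2e^{-ns^2/2}$ for bounded $f$ and $s>0$. Take
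$s=t\ell_n$. Then $|(\E_n-\E)f_\gamma|\le t\ell_n\|f_\gamma\|_\infty$ for all
families and all chosen points $\gamma$, except with probability at most
$2N^{m+Cp-t^2p/2}$. This tends to zero if $t$ is a large constant. Replacing
$\beta$ by the chosen point of its cube changes $f_\beta$ by at most $1/n$, and
$1/n\le\min\{\ell_n,\ell_n^2\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
Put $v_\beta=y-G(z_\beta)$ and $\psi_\beta=U_\beta v_\beta$. The family $v_\beta$ is
bounded by 1 and $C\sqrt p$-Lipschitz, and $v_{\beta^\star}=\varepsilon$.

\emph{The event.} Apply Lemma~\ref{lem:grid} to the entries of
\[
r_\beta r_\beta\T,\qquad r_\beta\varepsilon,\qquad U_\beta r_\beta\T,\qquad
\psi_\beta-\psi_{\beta^\star}.
\]
By Lemma~\ref{lem:residual}, these entries are bounded respectively by
$D_{q,0}^2$, $D_{q,0}$, $C\zeta D_{q,0}$ and $C\min\{\zeta,K\|\Delta\beta\|\}$.
Their number and their Lipschitz constants are at most a fixed power of $N$. The
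second and third arrays have mean zero. Summing squares over entries, we find
that with probability tending to one, for all $\beta\in\B$,
\begin{gather}
\|\Gamma_{q,n}(\beta)-\Gamma_q(\beta)\|+\|\E_n[r_\beta\varepsilon]\|\le C\chi_{1,n},
\qquad \|\E_n[U_\beta r_\beta\T]\|\le C\sqrt p\,\chi_{1,n},\label{event1}\\
\|(\E_n-\E)(\psi_\beta-\psi_{\beta^\star})\|
\le C\sqrt p\,\ell_n\left(\min\{\zeta,K\|\Delta\beta\|\}+\ell_n\right).\label{event2}
\end{gather}
Also $\E\|\xi_n\|^2\le p/n$, so Markov's inequality gives
$P(\|\xi_n\|>\ell_n)\le1/\log N\to0$. Let $\Omega_n$ be the event that
\eqref{event1}, \eqref{event2} and $\|\xi_n\|\le\ell_n$ all hold. On $\Omega_n$ we
have $\underline\lambda(\Gamma_{q,n}(\beta))\ge\underline\lambda_\Gamma/2$ for
large $n$.

\emph{The identity.} Substitute $y=v_\beta+r_\beta\T\pi_q^\star+R_q(z_\beta)$ in
\eqref{update}. The middle term leaves no regression residual. The last term
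leaves a residual whose sample second moment is at most $\mathcal E_{q,0}^2$, by
\eqref{pythagoras}. By the Cauchy--Schwarz inequality, it contributes a vector
$B_n(\beta)$ of norm at most $\sqrt p\,\mathcal E_{q,0}$. The residual of
$v_\beta$ is orthogonal to $r_\beta$ in the sample, so in its product with $\X$ we
may replace $\X$ by $U_\beta$. Hence
\[
S_n(\beta)=\E_n\psi_\beta-\E_n[U_\beta r_\beta\T]\,\widehat c_\beta(v_\beta)+B_n(\beta).
\]
Now $\E_n\psi_{\beta^\star}=\xi_n$ and
$\E\psi_\beta=\E[U_\beta(G(z^\star)-G(z_\beta))]=-\Psi(\beta)\Delta\beta$. So the
expansion holds with
\begin{equation}\label{identity}
\mathfrak R_n(\beta)=(\E_n-\E)(\psi_\beta-\psi_{\beta^\star})
-\E_n[U_\beta r_\beta\T]\,\widehat c_\beta(v_\beta)+B_n(\beta).
\end{equation}

\emph{The bound.} On $\Omega_n$, the sample version of \eqref{pythagoras} gives
$\|\widehat c_\beta(f)\|\le C\|f\|_\infty$. Thus
$\|\widehat c_\beta(v_\beta)\|\le C$, and by \eqref{event1} also
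\[
\|\widehat c_\beta(v_\beta)\|
\le\|\widehat c_\beta(\varepsilon)\|+\|\widehat c_\beta(v_\beta-\varepsilon)\|
\le C\left(\chi_{1,n}+\sqrt p\,\|\Delta\beta\|\right).
\]
Insert these two bounds, \eqref{event1} and \eqref{event2} in \eqref{identity}.
Since $\ell_n\le C\zeta\ell_n\le C\chi_{1,n}\to0$ and
$\sqrt p\,\chi_{1,n}\le K\ell_n$, we obtain \eqref{remainder}.
\end{proof}

\section{Proofs of Theorems}\label{appB}

All bounds below are on $\Omega_n$. By Lemma~\ref{lem:expansion},
$x_k=\Delta\beta_k$ satisfies \eqref{recursion} with
\[
A_k=\Psi(\beta_k),\qquad w_k=\xi_n+\mathfrak R_n(\beta_k).
\]
Since $\E|U_{\beta,j}|\le1$, every entry of $\Psi(\beta)$ is at most
$\|G'\|_\infty$ in absolute value, so $\|A_k\|\le p\|G'\|_\infty$. By
Assumption~\ref{as:psi}, the conditions on $A_k$ in Lemma~\ref{lem:contraction}
therefore hold with $\lambda=\underline\lambda_\Psi$. The same assumption gives
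$\|\Psi_q^\star e\|\ge e\T\Psi_q^\star e\ge\underline\lambda_\Psi/2$ for unit
vectors $e$. So $\Psi_q^{\star-1}$ exists and has operator norm at most $C$, and
$\|h_n\|\le C\ell_n$. If $\upsilon_G\ge2$, we can apply Lemma~\ref{lem:residual}
to each entry of $\Psi_q(t,\beta)$, with
$g_\beta=G'(z^\star+t\X\T\Delta\beta)X_l$. This gives
\begin{equation}\label{lipschitz}
\|\Psi(\beta)-\Psi_q^\star\|\le CpK\|\Delta\beta\|\qquad\text{for all }\beta\in\B.
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:rate}}

By \eqref{remainder}, $\|w_k\|\le a:=C\sqrt p\,(\chi_{1,n}+\mathcal E_{q,0})$.
Lemma~\ref{lem:contraction} with $h=0$ and $b=0$ gives the inequality. Since
$\theta^{k_{1,n}}\|\Delta\beta_1\|\le\chi_{2,n}$, it follows from \eqref{compare}
that $\|\Delta\beta_k\|\le C\chi_{2,n}$ for all $k\ge k_{1,n}+1$. \qed

\subsection*{Proof of Theorem~\ref{thm:linear}}

Since $\xi_n=\Psi_q^\star h_n$, the bounds \eqref{remainder} and \eqref{lipschitz}
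give
\begin{align*}
\|w_k-A_kh_n\|
&=\left\|\left(\Psi_q^\star-\Psi(\beta_k)\right)h_n+\mathfrak R_n(\beta_k)\right\|\\
&\le\underbrace{C\sqrt p\left(\chi_{1,n}^2+\mathcal E_{q,0}\right)}_{a}
+\underbrace{CpK\ell_n}_{b}\,\|\Delta\beta_k\| .
\end{align*}
Here $b\to0$ and $a+b\|h_n\|\le C\omega_n$. Apply Lemma~\ref{lem:contraction} with
$h=h_n$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

(i) By Lemma~\ref{lem:expansion},
$\widetilde{\mathfrak R}_{n,k}
=\delta\{(\Psi_q^\star-\Psi(\beta_k))\Delta\beta_k+\mathfrak R_n(\beta_k)\}$. For
$k\ge k_{1,n}+1$ we have $\|\Delta\beta_k\|\le C\chi_{2,n}$. So \eqref{lipschitz},
\eqref{remainder} and \eqref{compare} give
\[
\|\widetilde{\mathfrak R}_{n,k}\|
\le C\delta\left(pK\chi_{2,n}^2+\sqrt p\,K\ell_n\chi_{2,n}+\omega_n\right)
\le C\delta p\,\chi_{5,n}.
\]
Finally, $\delta p\le C$ by Assumption~\ref{as:psi}(ii).

(ii) By \eqref{compare},
$pK\ell_n\le\sqrt n\,\omega_n\le C\sqrt n\,\chi_{5,n}\to0$, so
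Theorem~\ref{thm:linear} applies. By the definitions of the iteration counts,
\[
\theta^{k_{1,n}}\|\Delta\beta_1-h_n\|\le\chi_{2,n}+\|h_n\|\le C\chi_{2,n},\qquad
\theta^{k_{2,n}}=\chi_{2,n}/\sqrt n .
\]
Hence, for all $k\ge k_{1,n}+k_{2,n}+1$,
\[
\|\Delta\beta_k-h_n\|\le C\left(\chi_{2,n}^2/\sqrt n+\omega_n\right)
\le C\chi_{5,n}=o(n^{-1/2}).
\]
This proves \eqref{bahadur}. It remains to find the limit of
$\sqrt n\,\rho\T h_n$. This is a sum of $n$ independent copies of
$n^{-1/2}\rho\T\Psi_q^{\star-1}U_{\beta^\star}\varepsilon$, which has mean zero and
is bounded by $C\zeta\sqrt{p/n}\le C\chi_{1,n}\to0$. The variance of the sum tends
to $\sigma_S^2(\rho)$, because
$\E[\varepsilon^2\mid X_0,\X]=G(z^\star)(1-G(z^\star))$. The result follows from
Lindeberg's central limit theorem, or from Chebyshev's inequality if
$\sigma_S^2(\rho)=0$. \qed

\end{document}
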